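\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[letterpaper,margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ELBO}{\mathrm{ELBO}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Regret of Variational Bayes\\ with a Non-Vanishing Inference Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much of the adversarial regret guarantee of Bayesian prediction survives when posteriors can be computed only up to a Kullback--Leibler (KL) error $\eps$. For any prior and any model with finitely many labels, we give a predictor that makes polynomially many calls to such a variational routine and whose logarithmic-loss regret is within a factor $O(e^{\eps})$ of the bound for exact Bayes. One further logarithmic factor appears if the loss is unbounded. No convexity or stochastic assumption is made, and $\eps$ need not be small. We prove that the factor $e^{\eps}$ is optimal among black-box learners. Our predictor applies the routine to hypothetical labels at past inputs. We also show that naive, tempered and one-step loss-calibrated variational Bayes, which do not do this, can suffer linear regret for every fixed $\eps>0$.
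\end{abstract}

\section{Introduction}
In this paper we find the optimal regret of online prediction with {\it variational Bayes} (VB) when the inference error does not vanish. Let $\{p_\theta(y|x):\theta\in\Theta\}$ be a model, where $x$ lies in an arbitrary input space $\cX$ and $y$ lies in a set $\cY$ of $K\ge2$ labels, and let $\pi$ be a prior on $\Theta$. In each round $t=1,\dots,T$, an adversary reveals $x_t$, the learner announces a distribution $\hat p_t$ on $\cY$, and the adversary reveals $y_t$. The adversary may use everything that has happened so far. The regret against a distribution $\rho$ on $\Theta$ is
\begin{align}\label{eq:regret}
\Reg_T(\rho):=\int_\Theta\sum_{t=1}^T\log\frac{p_\theta(y_t|x_t)}{\hat p_t(y_t)}\,\rho(d\theta).
\end{align}
If $\hat p_t$ is the exact posterior predictive distribution, then $\prod_t\hat p_t(y_t)$ telescopes to the marginal likelihood. This gives the classical guarantee (see, e.g.,~\cite{Vovk})
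\begin{align}\label{eq:bayes}
\Reg_T(\rho)\le\KL(\rho\|\pi)\qquad\text{for every $\rho$ and every data sequence.}
\end{align}
No condition on the model is needed for~\eqref{eq:bayes}, but the posterior must be exact.

VB replaces the posterior by a simpler distribution chosen to be close to it in KL divergence. The error typically does not go away as data accumulate. Even in regular parametric models, the error of a mean-field approximation stays bounded but in general does not tend to zero~\cite{WangBlei}. In batch estimation such an error is harmless, and VB attains the contraction rates of the exact posterior under broad conditions~\cite{AlquierRidgway,ZhangGao}. In online prediction it is incurred in every round, and the product no longer telescopes.

Ch\'erief-Abdellatif, Alquier and Khan~\cite{CAK} point out this obstacle and ask whether approximate inference preserves the adversarial guarantees of Bayes. They, and later Alquier~\cite{Alquier}, prove regret bounds when the expected loss is convex in the variational parameter. Recently, Ohn~\cite{Ohn} transferred the fast rates of Bayes to general approximate posteriors. That result is for stochastic data, and it needs a Wasserstein error that shrinks as the posterior contracts. For constant errors, Phan, Abbasi-Yadkori and Domke~\cite{Phan} show that Thompson sampling can have linear regret, while \cite{Huang1,Huang2} obtain positive results for multi-armed and linear bandits when two different divergences are bounded. Approximate counting is known to suffice for the halving algorithm on noise-free data~\cite{GRS}. At the other extreme, Hazan and Koren~\cite{HazanKoren} show that an optimization oracle, which can be read as VB over point masses, does not make adversarial learning efficient. To our knowledge it has remained open whether a constant KL error suffices for sublinear regret, at polynomial cost, with a general model and adversarial data.

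We show that it suffices even for the fast rate~\eqref{eq:bayes}, and we find the price. Suppose that a variational routine has KL error at most $\eps$ on every weighted data set. In Proposition~\ref{prop:main} we construct a predictor that calls the routine polynomially often and satisfies, with high probability,
\[
\Reg_T(\rho)\le 6\Lambda e^{\eps}\big(\KL(\rho\|\pi)+1\big)\qquad\text{for every }\rho .
\]
Here $\Lambda$ is a constant when the logarithmic loss is bounded, and is always $O(\log (KT))$. Proposition~\ref{prop:lower} shows that the factor $e^\eps$ cannot be improved by any number of calls. For bounded loss, the minimax regret against comparators with $\KL(\rho\|\pi)\le C$ is therefore of order $\min\{T,e^\eps C\}$. In Proposition~\ref{prop:naive} we show that the customary ways of using the routine can have regret of order $\eps^2T$ on instances where our predictor has regret $O(\log(T/\eps))$.

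Finally, we apply these results to two decision problems. For agnostic online classification we obtain the optimal regret, of order $\sqrt{e^\eps CT}$. For contextual bandits with adversarial contexts and an arbitrary class of reward functions we obtain regret of order $\sqrt{T\log T}$ under a constant KL error. All of our results concern what can be extracted from a black-box routine. The polynomial number of calls has high degree, and we do not propose the predictor as a practical replacement for the streaming methods of~\cite{CAK,Ohn}.

Section~\ref{sec:alg} describes the access model and the algorithms. Section~\ref{sec:upper} states the regret bound, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:examples} treats the two decision problems. The proofs are in the appendix.

\section{Sequential Variational Bayes}\label{sec:alg}
A {\it weighted data set} $D$ is a finite list of triples $(x,y,w)\in\cX\times\cY\times(0,\infty)$. Its likelihood, evidence and posterior are
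\[
L_D(\theta):=\prod_{(x,y,w)\in D}p_\theta(y|x)^w,\qquad Z(D):=\int L_D\,d\pi,\qquad \pi_D(d\theta):=\frac{L_D(\theta)\pi(d\theta)}{Z(D)}.
\]
The evidence lower bound of a distribution $q$ is
\[
\ELBO(q;D):=\int\log L_D\,dq-\KL(q\|\pi)=\log Z(D)-\KL(q\|\pi_D).
\]
A {\it variational routine} is a fixed map that assigns to each $D$ a distribution $q_D$ on $\Theta$ and a value $\cE(D)\le\ELBO(q_D;D)$, with $\cE(D)=-\infty$ if $Z(D)=0$. Usually $q_D$ maximizes the ELBO over some family and $\cE(D)$ is the maximum, but we do not require this.

\begin{definition}[Black-box learner]
A black-box learner accesses the model and the prior only as follows. In round $t$ it may submit weighted data sets whose inputs lie in $\{x_1,\dots,x_t\}$. Each call returns $\cE(D)$ and an independent draw $\theta\sim q_D$. For any $\theta$ it has drawn, the learner may evaluate $p_\theta(\cdot|x)$ at any input $x$ revealed so far.
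\end{definition}

\subsection{The Naive and One-Step Algorithms}
The naive algorithm submits the observed data $D$, possibly with a common tempering weight, and predicts $\hat p_t(y)=\int p_\theta(y|x_t)\,q_D(d\theta)$. Loss-calibrated VB~\cite{LHG} first multiplies the posterior by a factor that describes the decision at hand. With the factor $p_\theta(y|x_t)$, this amounts to appending each candidate example $(x_t,y,1)$ to $D$ and comparing the resulting values of $\cE$. Both algorithms belong to the following class.

\begin{definition}[One-step learner]\label{def:onestep}
A data set has {\it type $r$} if it consists of the observed examples $(x_s,y_s)$, $s<r$, with a common weight $\beta\ge0$, together with any list of weighted labels at the single input $x_r$. Weight zero means that the observed examples are omitted. A black-box learner is {\it one-step} if in round $t$ it submits only data sets of type at most $t$.
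\end{definition}

A one-step learner may try many temperatures, keep all of its earlier draws, and combine them in any way.

\subsection{The Record-Calibrated Variational Bayes (RCVB) Algorithm}\label{sec:rcvb}
Our algorithm directs the routine towards those parameters whose lead over the learner has just reached a new record. A record is not a likelihood term, so it cannot be passed to the routine directly. We express it through hypothetical labels.

The algorithm has two tuning parameters, a temperature $\alpha\in(0,1)$ and a Monte Carlo size $N$. Let $n:=KT$. To each input $x_s$ we attach a block $z_s\in\cY^n$ of hypothetical labels, with smoothed frequencies
\[
f_s(y):=\frac{1+\#\{i:z_{s,i}=y\}}{n+K}.
\]
If the entries of $z_s$ are drawn independently from $p_\theta(\cdot|x_s)$, then $f_s(y)$ has mean
\[
\bar p_\theta(y|x_s):=\frac{1+n\,p_\theta(y|x_s)}{n+K}.
\]
Given the history, define the following functions of $z_{1:t}=(z_1,\dots,z_t)$, starting from $V_0=M_0=1$:
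\begin{align}\label{eq:record}
V_t:=\prod_{s\le t}\frac{f_s(y_s)}{\hat p_s(y_s)},\qquad M_t:=\max_{0\le s\le t}V_s,\qquad B_t:=\frac{V_t}{M_t},\qquad G_t:=1-\frac{M_{t-1}}{M_t}.
\end{align}
Thus $V_t$ measures the lead of the forecasts $f_1,\dots,f_t$ over the learner and $M_t$ is its record. Both $B_t$ and $G_t$ lie in $[0,1]$, and $G_t>0$ exactly when a record is set in round $t$.

Let $D_s$ consist of the examples $(x_r,y_r,\alpha)$, $r\le s$. Let $D_s(z_{1:s})$ be $D_s$ together with all the examples $(x_r,z_{r,i},1)$, $r\le s$, $i\le n$. Write $Q_s:=\prod_{r\le s}\hat p_r(y_r)$. We define a finite measure $\nu_s$ on sequences $(\theta,z_1,z_2,\dots)$ in three stages. First, $z_{1:s}$ receives the weight
\begin{align}\label{eq:omega}
\omega_s(z_{1:s}):=G_s\,Q_s^{-\alpha}\exp\cE\big(D_s(z_{1:s})\big).
\end{align}
Next, $\theta$ is drawn from $q_{D_s(z_{1:s})}$. Last, for $r>s$, the entries of $z_r$ are drawn independently from $p_\theta(\cdot|x_r)$. Ideally, the forecast in round $t$ would be proportional to
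\begin{align}\label{eq:u}
u_t(y):=\sum_{s=1}^{t-1}\int B_{t-1}\,\bar p_\theta(y|x_t)\,d\nu_s .
\end{align}
This vector depends only on $x_t$ and the history before round $t$.

The sum hidden in~\eqref{eq:u} has exponentially many terms. We estimate it with the random walk of Sinclair and Jerrum~\cite{SinclairJerrum}. View $z_{1:s}$ as a string of $ns$ labels and consider the tree of all prefixes $v$, rooted at the empty string. Let $D_s(v)$ be $D_s$ together with the hypothetical examples in $v$. Give the edge from $v$ to its parent the weight $w(v):=\exp\cE(D_s(v))$, and let $c_s$ be the total weight of the edges at the root. At each step, the walk follows an incident edge with probability proportional to its weight.

\textbf{Round $t$ of RCVB.} Start from $\hat u_t=0$. For each $s<t$ with $c_s>0$, repeat the following $N$ times with fresh randomness.
\begin{enumerate}
\item Run the walk from the root until it first returns to the root.
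\item At every visit to a leaf $z_{1:s}$, draw $\theta$ and $z_{s+1},\dots,z_{t-1}$ as in the definition of $\nu_s$, and add
$N^{-1}c_s\,Q_s^{-\alpha}\,G_s\,B_{t-1}\,\bar p_\theta(\cdot|x_t)$ to $\hat u_t$.
\end{enumerate}
Announce $\hat p_t:=\hat u_t/\|\hat u_t\|_1$, or the uniform distribution if $\hat u_t=0$.

\section{Regret of the RCVB Predictor}\label{sec:upper}
In this section we bound the regret of RCVB. The first assumption only fixes notation, since $\lambda=0$ is allowed.

\begin{assumption}\label{ass:floor}
The maps $\theta\mapsto p_\theta(y|x)$ are measurable, and $p_\theta(y|x)\ge\lambda$ for all $\theta,x,y$ and a known $\lambda\in[0,1/K]$.
\end{assumption}

Every forecast of RCVB is uniform or is an average of distributions $\bar p_\theta(\cdot|x_t)$. Hence $\hat p_t(y)\ge\lambda_*$ for all $t$ and $y$, where we set
\begin{align}\label{eq:Lambda}
\lambda_*:=\frac{1+n\lambda}{n+K}\le\frac1K,\qquad \Lambda:=1+\log\frac1{\lambda_*}\le1+\log\min\Big\{\frac1\lambda,\;K(T+1)\Big\}.
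\end{align}
Next, we restrict the routine.

\begin{assumption}\label{ass:gap}
The routine is {\it $\eps$-accurate} for a known $\eps\ge0$. That is, $\cE(D)\ge\log Z(D)-\eps$ for every weighted data set $D$.
\end{assumption}

If the routine reports its exact ELBO, this says that $\KL(q_D\|\pi_D)\le\eps$. The approximation may therefore miss most of the posterior mass. For instance, if $\Theta$ is divided into $k$ regions and $q_D$ is the posterior conditioned on its heaviest region, then the assumption holds with $\eps=\log k$. Like the weak learning assumption in boosting, the condition is uniform over data sets, and this uniformity is a real restriction. RCVB uses it only for data sets of at most $KT^2+T$ examples with weights in $\{\alpha,1\}$.

The main result of the paper is the following.

\begin{proposition}\label{prop:main}
Let Assumptions~\ref{ass:floor} and~\ref{ass:gap} hold, and fix $\delta\in(0,1]$. Run RCVB with $\alpha=e^{-\eps}/(6\Lambda)$ and with $N$ as in~\eqref{eq:N}. Then, against any adaptive adversary, with probability at least $1-\delta$,
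\begin{align}\label{eq:main}
\Reg_T(\rho)\le6\Lambda e^{\eps}\big(\KL(\rho\|\pi)+1\big)\qquad\text{simultaneously for all }\rho .
\end{align}
The expected number of calls, model evaluations and arithmetic operations is polynomial in $T$, $K$, $e^\eps$ and $1/\delta$.
\end{proposition}

The comparator $\rho$ need not belong to the variational family, and the cost does not depend on the size or dimension of $\Theta$. If $e^\eps\ge T$, uniform forecasts already satisfy~\eqref{eq:main}, so the cost can always be taken polynomial in $T$, $K$ and $1/\delta$. The regret never exceeds $T\Lambda$. Choosing $\delta=1/T$ therefore gives, for every $C\ge0$,
\begin{align}\label{eq:expected}
\E\sup_{\rho:\,\KL(\rho\|\pi)\le C}\Reg_T(\rho)\le7\Lambda e^\eps(C+1).
\end{align}

The proof replaces telescoping by a count of records. The forecast~\eqref{eq:u} ensures that, on average under the measures $\nu_s$, the logarithm of the record rises by at most one after round $s$. The loss-calibrated evidence bound of~\cite{LHG,JHR} transfers this fact from the variational posteriors to the exact ones. It shows that a fraction of about $e^{-\eps}$ of all record-setting mass is already close to its final record. Each path has only one final record, so the total record-setting mass is bounded. In this way the inference error enters once, as a factor, and does not accumulate over rounds.

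Several other ingredients have precedents. Forecasters that join over time are treated as in~\cite{FSSW}, and pools of past leaders appear in~\cite{HazanKoren}. Hypothetical label sequences are used in the exponential-size reduction of~\cite{BPS}. The stake $B_t$ is a pathwise hedge of a running maximum, of the kind studied in~\cite{Dawid,Acciaio}. The walk of~\cite{SinclairJerrum}, recently applied to guided decoding in~\cite{Rohatgi}, corrects errors at the internal nodes of a fixed tree. It does not by itself control regret, because here the leaf values are also wrong and a new tree arrives in every round.

As an illustration, take $\Theta=[0,1]^d$ with the uniform prior, and let $\rho$ be uniform on a cube of side $1/(LT)$ that contains a given $\theta$. This yields the usual parametric rate with no convexity.

\begin{corollary}
In this setting, suppose that every map $\theta\mapsto\log p_\theta(y|x)$ is $L$-Lipschitz in the maximum norm, where $L\ge1$. Then, on the event~\eqref{eq:main},
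$\sup_{\theta}\Reg_T(\delta_\theta)\le1+6\Lambda e^\eps\big(d\log(LT)+1\big)$.
\end{corollary}

\section{Lower Bounds on the Regret}\label{sec:lower}
In this section the labels are $\pm1$ and Assumption~\ref{ass:floor} holds with $\lambda=1/4$, so that $\Lambda\le1+\log4$. The learner may be randomized and may make any finite number of calls. The routines we construct report their exact ELBO, and the data sequences are fixed in advance.

\subsection{Analysis of General Black-Box Learners}
The first result shows that the exponential dependence on $\eps$ is necessary.

\begin{proposition}\label{prop:lower}
Fix $\eps\ge0$, $C\ge1$ and $T\ge1$. For every black-box learner there are a finite model, a prior, an $\eps$-accurate routine, a data sequence and a distribution $\rho$ with $\KL(\rho\|\pi)\le C$ such that
\[
\E\,\Reg_T(\rho)\ge\tfrac1{15}\min\{T,\;e^\eps C\}.
\]
\end{proposition}

Remark~\ref{rem:prior} extends the bound to learners that may also sample the prior exactly. Together with~\eqref{eq:expected}, and with the bound $T\log 2$ for uniform forecasts, the proposition determines the minimax rate.

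\begin{corollary}
For $K=2$, $\lambda=1/4$ and $C\ge1$, the minimax expected regret of black-box learners with an $\eps$-accurate routine, against comparators with $\KL(\rho\|\pi)\le C$, is $\Theta(\min\{T,e^\eps C\})$. The implied constants are absolute.
\end{corollary}

In particular, sublinear regret is attainable if and only if $\log(T/C)-\eps\to\infty$. The inference error may thus grow with the horizon, up to a threshold at $\log(T/C)$.

\subsection{Analysis of One-Step Learners}
The next result shows that neither tempering nor calibration to the current decision can give such a guarantee.

\begin{proposition}\label{prop:naive}
Fix $\eps\in(0,1]$ and $T\ge1$. For every one-step learner there are a finite model, a prior, an $\eps$-accurate routine, a data sequence and a distribution $\rho$ with $\KL(\rho\|\pi)\le\log(5T/\eps)$ such that
\[
\E\,\Reg_T(\rho)\ge\eps^2T/75 .
\]
\end{proposition}

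With the same routine and the same data, RCVB has expected regret $O(\log(T/\eps)+1)$ against $\rho$, by~\eqref{eq:expected}. As in~\cite{HazanKoren}, the construction uses a succession of leaders, each of which becomes useless once it is revealed. The additional difficulty is to keep the future leaders hidden, at a KL cost of only $\eps$, at all temperatures at once.

\section{Two Decision Problems}\label{sec:examples}
We first consider agnostic online classification with hypotheses $h_\theta:\cX\to\{\pm1\}$. The learner predicts $+1$ with probability $(1+\hat h_t)/2$, where $\hat h_t\in[-1,1]$. Its excess number of mistakes over $\rho$ is
\[
\Reg^{01}_T(\rho):=\frac12\sum_{t=1}^Ty_t\Big(\int h_\theta(x_t)\,\rho(d\theta)-\hat h_t\Big).
\]
We use the working model $p_\theta(y|x)=(1+\eta\,y\,h_\theta(x))/2$, where the learner chooses $\eta\in(0,1/2]$.

\begin{corollary}\label{cor:class}
Fix $C\ge1$. Given an $\eps$-accurate routine for the working model, there is a black-box learner with expected cost polynomial in $T$ such that
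\[
\E\sup_{\rho:\,\KL(\rho\|\pi)\le C}\Reg_T^{01}(\rho)\le 9\sqrt{e^\eps(C+1)T}.
\]
Conversely, for every black-box learner there are an instance and such a $\rho$ for which $\E\,\Reg^{01}_T(\rho)\ge\frac1{10}\min\{T,\sqrt{e^\eps CT}\}$.
\end{corollary}

Next we consider contextual bandits with $A$ actions. In round $t$ an adversary chooses a context $\chi_t$, the learner chooses an action $a_t$, and it observes a reward in $[0,1]$ with conditional mean $\mu_{\theta_0}(\chi_t,a_t)$. The class $\{\mu_\theta\}$ of $[0,1]$-valued functions is arbitrary. We use the binary working model $p_\theta(1|\chi,a)=\mu_\theta(\chi,a)$, and regard all $A$ inputs $(\chi_t,a)$ as revealed in round $t$.

\begin{corollary}\label{cor:bandit}
Suppose that $\pi(\{\theta_0\})\ge e^{-C}$ for a known $C$. Given an $\eps$-accurate routine for the working model, there is a black-box learner with expected cost polynomial in $T$ and $A$ such that
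\[
\E\sum_{t=1}^T\Big(\max_a\mu_{\theta_0}(\chi_t,a)-\mu_{\theta_0}(\chi_t,a_t)\Big)\le6\sqrt{e^\eps(C+1)\,AT\,\big(1+\log(2T+2)\big)}.
\]
\end{corollary}

Two questions remain open. When $\lambda=0$, our upper and lower bounds for the logarithmic loss differ by the factor $\Lambda=O(\log (KT))$, and we do not know whether this factor is needed. We also do not know how few calls per round suffice for the optimal regret.

\appendix
\section{Proof of Proposition~\ref{prop:main}}
Set
\begin{align}\label{eq:N}
\bar\tau:=2K^2T^4e^\eps,\qquad N:=\left\lceil128\Big(\frac{KT^2\bar\tau}{\lambda_*\delta}\Big)^2\right\rceil .
\end{align}
For a run of the algorithm, define
\[
W_t(\theta):=\prod_{s\le t}\frac{p_\theta(y_s|x_s)}{\hat p_s(y_s)},\qquad
\Psi:=\int\max_{0\le t\le T}W_t^\alpha\,d\pi,\qquad
\xi:=\frac2{\lambda_*}\sum_{t=1}^T\|\hat u_t-u_t\|_1 .
\]
Since $W_0=1$ and $\hat p_s\ge\lambda_*$, we have $1\le\Psi\le\lambda_*^{-\alpha T}<\infty$. The aim is to show that $\Psi\le e$. The first lemma controls the Monte Carlo error $\xi$, and it is the only step that involves the randomness of the algorithm.

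\begin{lemma}\label{lem:mc}
We have $\E[\xi/\Psi]\le\delta/4$. Moreover, each run of the walk takes at most $\bar\tau+1$ steps in expectation.
\end{lemma}
\begin{proof}
Condition on $x_t$ and on the history before round $t$, and fix $s<t$. If $Z(D_s)=0$, then $c_s=0$ and $\nu_s=0$, so there is nothing to estimate. Assume that $Z(D_s)>0$.

Write $Z(v):=Z(D_s(v))$, and let $H:=ns\le KT^2$ be the depth of the tree. Hypothetical examples have weight one and $\sum_yp_\theta(y|x)=1$. Hence, for an internal vertex $v$, the value $Z(v)$ is the sum of $Z$ over the children of $v$. By Assumption~\ref{ass:gap},
\begin{align}\label{eq:sandwich}
e^{-\eps}Z(v)\le w(v)\le Z(v).
\end{align}
After deleting the vertices with $Z(v)=0$, the walk is a finite irreducible reversible chain. Its stationary probability at a vertex is proportional to the total weight of the incident edges. This total is $c_s$ at the root and $w(z)$ at a leaf $z$. The expected number of visits to $z$ between two visits to the root is the ratio of the stationary probabilities, namely $w(z)/c_s$. Comparing with~\eqref{eq:omega}, we see that the $N$ runs for index $s$ give an unbiased estimate of the $s$-th term of~\eqref{eq:u}.

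Next, let $\vartheta(v)$ be the expected time to reach the parent of $v$ from $v$. Conditioning on the first step gives
$w(v)\vartheta(v)=w(v)+\sum_{v'}w(v')(1+\vartheta(v'))$, where $v'$ ranges over the children of $v$. By induction from the leaves and by~\eqref{eq:sandwich},
\[
w(v)\vartheta(v)=w(v)+2\sum_{v'\text{ strictly below }v}w(v')\le2HZ(v)\le2He^\eps w(v).
\]
The expected time to reach the root from any vertex is therefore at most $2H^2e^\eps\le\bar\tau$. Let $\tau$ be the number of time steps that one run spends away from the root. Then $\E\tau\le\bar\tau$, which proves the second claim. Since $\tau^2\le2\sum_{i\ge0}(\tau-i)\mathbf 1\{\tau>i\}$, the Markov property also gives $\E\tau^2\le2\bar\tau\,\E\tau\le2\bar\tau^2$.

Let $\Psi_t:=\max_{0\le s<t}\int W_s^\alpha\,d\pi$. This quantity is determined by the history before round $t$, and $1\le\Psi_t\le\Psi$. We have
$c_sQ_s^{-\alpha}\le Z(D_s)Q_s^{-\alpha}=\int W_s^\alpha\,d\pi\le\Psi_t$.
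So one run adds at most $\tau\Psi_t/N$ to each coordinate of $\hat u_t$. The runs are independent, and thus the estimate of each coordinate of the $s$-th term has standard deviation at most $\sqrt2\,\bar\tau\Psi_t/\sqrt N$. Summing over the $K$ coordinates and over $s$ and $t$,
\[
\E\frac\xi\Psi\le\frac2{\lambda_*}\sum_{t=1}^T\E\frac{\|\hat u_t-u_t\|_1}{\Psi_t}\le\frac{2\sqrt2\,KT^2\bar\tau}{\lambda_*\sqrt N}\le\frac\delta4 .\qedhere
\]
\end{proof}

From now on we fix a complete run, so that $x_t$, $y_t$, $\hat u_t$ and $\hat p_t$ are constants. The symbols $\theta$ and $z_{1:T}$ denote integration variables, unrelated to the draws made by the algorithm. Let $P$ be the law under which $\theta\sim\pi$ and, given $\theta$, all labels $z_{s,i}\sim p_\theta(\cdot|x_s)$ are independent. For every bounded measurable $\psi$,
\begin{align}\label{eq:change}
\E_P\big[W_s^\alpha\,\psi(\theta,z_{1:s})\big]=Q_s^{-\alpha}\sum_{z_{1:s}}\int\psi(\theta,z_{1:s})\,L_{D_s(z_{1:s})}(\theta)\,\pi(d\theta).
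\end{align}
Define the exact and the variational record-setting masses by
\[
S:=\sum_{s=1}^T\E_P[W_s^\alpha G_s],\qquad |\nu|:=\sum_{s=1}^T\sum_{z_{1:s}}\omega_s(z_{1:s}).
\]
Taking $\psi=G_s$ in~\eqref{eq:change} and using Assumption~\ref{ass:gap}, we obtain
\begin{align}\label{eq:Snu}
S\le e^\eps|\nu| .
\end{align}

The next lemma shows that, under the measures $\nu_s$, records rise little after round $s$.

\begin{lemma}\label{lem:pool}
$\displaystyle\sum_{s=1}^T\int\log\frac{M_T}{M_s}\,d\nu_s\le|\nu|+\xi$.
\end{lemma}
\begin{proof}
Put $R_t:=f_t(y_t)/\hat p_t(y_t)$, so that $B_{t-1}R_t=V_t/M_{t-1}$. If $M_t=M_{t-1}$, this ratio equals $B_t$. Otherwise $B_t=1$ and the ratio equals $M_t/M_{t-1}\ge1+\log(M_t/M_{t-1})$. In both cases
\[
\log\frac{M_t}{M_{t-1}}\le B_{t-1}-B_t+B_{t-1}(R_t-1).
\]
Summing over $t>s$ and using $B_s-B_T\le1$ gives
$\log(M_T/M_s)\le1+\sum_{t>s}B_{t-1}(R_t-1)$.
Under $\nu_s$ with $s<t$, the mean of $f_t(y_t)$ given $(\theta,z_{1:t-1})$ is $\bar p_\theta(y_t|x_t)$. Also $\|u_t\|_1=\sum_{s<t}\int B_{t-1}\,d\nu_s$. Integrating and summing over $s$, we get
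\[
\sum_{s=1}^T\int\log\frac{M_T}{M_s}\,d\nu_s\le|\nu|+\sum_{t=1}^T\Big(\frac{u_t(y_t)}{\hat p_t(y_t)}-\|u_t\|_1\Big).
\]
The identity $\hat u_t(y_t)=\|\hat u_t\|_1\,\hat p_t(y_t)$ holds whether or not $\hat u_t=0$. The $t$-th summand therefore equals
\[
\frac{u_t(y_t)-\hat u_t(y_t)}{\hat p_t(y_t)}+\|\hat u_t\|_1-\|u_t\|_1\le\frac2{\lambda_*}\|\hat u_t-u_t\|_1 .\qedhere
\]
\end{proof}

We now pass to the exact posteriors, using the loss-calibrated evidence bound (\cite{LHG}; see also~\cite[Section~2.2]{JHR}). If $Z(D)>0$ and $g$ is a measurable function bounded away from zero and infinity, then
\begin{align}\label{eq:lc}
\int g\,L_D\,d\pi\ge\exp\Big(\cE(D)+\int\log g\,dq_D\Big).
\end{align}
Indeed, Jensen's inequality gives $\log\int g\,d\pi_D\ge\int\log g\,dq_D-\KL(q_D\|\pi_D)$, and we have $\log Z(D)-\KL(q_D\|\pi_D)\ge\cE(D)$. The function $g$ may depend on the whole run, since it is never passed to the routine.

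\begin{lemma}\label{lem:transfer}
$|\nu|\le e\Psi+\xi$.
\end{lemma}
\begin{proof}
The nonnegative numbers $G_sM_s/M_T=(M_s-M_{s-1})/M_T$, $1\le s\le T$, sum to at most one. Hence
\begin{align}\label{eq:final-record}
\Psi\ge\sum_{s=1}^T\E_P\Big[W_s^\alpha\,G_s\,\frac{M_s}{M_T}\Big].
\end{align}
Fix $s$ and $z=z_{1:s}$. For each $\theta$, let $\ell_{s,z}(\theta)$ be the mean of $\log(M_T/M_s)$ when the blocks $z_{s+1},\dots,z_T$ are drawn from $p_\theta$. These blocks have this same conditional law under $P$ and under $\nu_s$. Note that $0\le\ell_{s,z}\le T\log(1/\lambda_*)$. Put $\bar\ell_{s,z}:=\int\ell_{s,z}\,dq_{D_s(z)}$.

By Jensen's inequality, the conditional mean of $M_s/M_T$ given $(\theta,z)$ is at least $g(\theta):=e^{-\ell_{s,z}(\theta)}$. Apply~\eqref{eq:change} to~\eqref{eq:final-record}, and then apply~\eqref{eq:lc} to each term with $\omega_s(z)>0$. Since $e^{-a}\ge(2-a)/e$ for all real $a$, we obtain
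\[
\Psi\ge\sum_{s,z}\omega_s(z)\,e^{-\bar\ell_{s,z}}\ge\frac1e\Big(2|\nu|-\sum_{s,z}\omega_s(z)\,\bar\ell_{s,z}\Big).
\]
The last sum is the left-hand side in Lemma~\ref{lem:pool}. Thus $\Psi\ge(|\nu|-\xi)/e$.
\end{proof}

The last lemma shows that $\Psi$ can be large only if the record-setting mass is large.

\begin{lemma}\label{lem:growth}
$\Psi\le e^\alpha(1+\alpha\Lambda S)$.
\end{lemma}
\begin{proof}
Let $\Delta_s:=\log(M_s/M_{s-1})$. Since $f_s\le1$ and $\hat p_s\ge\lambda_*$, we have $0\le\Delta_s\le\Lambda-1$. Consequently $G_s=1-e^{-\Delta_s}\ge\Delta_s/(1+\Delta_s)\ge\Delta_s/\Lambda$. If $\Delta_s>0$, then $M_s=V_s$ and
\[
M_s^\alpha-M_{s-1}^\alpha=V_s^\alpha(1-e^{-\alpha\Delta_s})\le\alpha\Lambda\,G_sV_s^\alpha .
\]
The same inequality is trivial if $\Delta_s=0$. Summing, we get $V_t^\alpha\le M_t^\alpha\le1+\alpha\Lambda\sum_{s\le t}G_sV_s^\alpha$.

For $s\le t$, let $U_{s,t}:=\prod_{s<r\le t}p_\theta(y_r|x_r)/f_r(y_r)$, so that $V_sU_{0,t}=W_sU_{s,t}$. Multiplying the previous bound by $U_{0,t}^\alpha$ gives
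\begin{align}\label{eq:WU}
W_t^\alpha\le U_{0,t}^\alpha+\alpha\Lambda\sum_{s=1}^tG_s\,W_s^\alpha\,U_{s,t}^\alpha .
\end{align}
A binomial variable $Y$ with parameters $(n,p)$ satisfies the standard identity
\[
\E\frac p{Y+1}=\frac{1-(1-p)^{n+1}}{n+1}\le\frac1{n+1}.
\]
The blocks are independent given $\theta$ and $n=KT$, so $\E_P[U_{s,t}|\theta]\le\big(\frac{n+K}{n+1}\big)^T\le e$. By concavity, $\E_P[U_{s,t}^\alpha|\theta]\le e^\alpha$. Given $\theta$, the $W_s$ are constants and $U_{s,t}$ is independent of $G_s$, which depends only on $z_{1:s}$. Taking conditional expectations in~\eqref{eq:WU} yields
\[
W_t(\theta)^\alpha\le e^\alpha\Big(1+\alpha\Lambda\sum_{s=1}^TW_s(\theta)^\alpha\,\E_P[G_s|\theta]\Big).
\]
The right-hand side does not depend on $t$. Maximizing over $t$ and integrating against $\pi$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemma~\ref{lem:mc} and Markov's inequality, $\xi\le\Psi/4$ with probability at least $1-\delta$. On this event, \eqref{eq:Snu} and Lemma~\ref{lem:transfer} give
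\[
S\le e^\eps(e+\tfrac14)\Psi\le3e^\eps\Psi .
\]
Since $\Lambda\ge1+\log2$, we have $\alpha<0.1$ and $e^\alpha<1.11$. Lemma~\ref{lem:growth} and the choice $\alpha=e^{-\eps}/(6\Lambda)$ now give $\Psi\le1.11(1+\Psi/2)$. As $\Psi$ is finite, it follows that $\Psi\le2.5<e$. By the Donsker--Varadhan inequality, for every $\rho$,
\[
\alpha\,\Reg_T(\rho)=\int\log W_T^\alpha\,d\rho\le\KL(\rho\|\pi)+\log\int W_T^\alpha\,d\pi\le\KL(\rho\|\pi)+1 .
\]
This is~\eqref{eq:main}.

Each round uses at most $TN$ runs of the walk, each of expected length at most $\bar\tau+1$. A step needs at most $K+2$ calls, and a visit to a leaf needs at most $T$ model evaluations and $nT$ simulated labels. Since $1/\lambda_*\le K(T+1)$, the total expected cost is polynomial in $T$, $K$, $e^\eps$ and $1/\delta$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Both lower bounds use routines of the following kind. Given $D$, the routine chooses a set $F\subseteq\Theta$ and returns
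\begin{align}\label{eq:conditioned}
q_D=\pi_D(\cdot\,|F),\qquad\cE(D)=\log\int_FL_D\,d\pi .
\end{align}
This value is the exact ELBO of $q_D$, and the error is
\begin{align}\label{eq:condgap}
\log Z(D)-\cE(D)=\log\Big(1+\frac{\int_{F^c}L_D\,d\pi}{\int_FL_D\,d\pi}\Big).
\end{align}
The answer~\eqref{eq:conditioned} depends on the prior only through its restriction to $F$.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $m:=\min\{T,\max\{1,\lfloor e^\eps C/3\rfloor\}\}$, so that $m\ge\min\{T,e^\eps C/6\}$, and let $\kappa:=2/(1+e^\eps)\in(0,1]$. The inputs are $0,1,\dots,m$. A parameter is a pair $\theta=(J,b)$ with $J\in\{1,\dots,m+1\}$ and $b\in\{\pm1\}^m$. Set $p_\theta(y|0)=1/2$, and $p_\theta(y|j)=1/2+yb_j/4$ for $j\ge1$.

The prior depends on a sign vector $\sigma\in\{\pm1\}^m$. We set $\pi(J>j)=(1-\kappa)^j$ for $1\le j\le m$. Given $J$, we set $b_j=\sigma_j$ for $j<J$, and let the remaining coordinates be independent uniform signs.

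{\it The routine.} For a data set $D$, let $r\ge1$ be the smallest integer such that all inputs of $D$ are at most $r$. Use~\eqref{eq:conditioned} with $F=\{J\le r\}$. The likelihood $L_D$ depends only on $b_{1:r}$. Let $L^*$ be its value at $\sigma_{1:r}$. If $\kappa=1$, then $F^c$ has prior mass zero and the routine is exact. Otherwise,
\[
\int_{F^c}L_D\,d\pi=(1-\kappa)^rL^*,\qquad
\int_FL_D\,d\pi\ge\pi(J=r,\,b_r=\sigma_r)\,L^*=\frac\kappa2(1-\kappa)^{r-1}L^* .
\]
The ratio is at most $2(1-\kappa)/\kappa=e^\eps-1$. By~\eqref{eq:condgap}, the routine is $\eps$-accurate.

{\it The comparator.} Let $\rho:=\pi(\cdot\,|\,b=\sigma)$. We have $\pi(b=\sigma)\ge\max\{2^{-m},(1-\kappa)^m\}$ and $-\log(1-\kappa)\le2/(e^\eps-1)$. Therefore
\[
\KL(\rho\|\pi)\le m\min\Big\{\log2,\frac2{e^\eps-1}\Big\}\le3me^{-\eps},
\]
where we use the first term of the minimum if $e^\eps\le3$ and the second otherwise. If $m\ge2$, this is at most $C$ by the choice of $m$. If $m=1$, then $\KL(\rho\|\pi)\le\log2\le C$.

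{\it The data.} Draw $\sigma$ uniformly. For $t\le m$, let $(x_t,y_t)=(t,\sigma_t)$. For $t>m$, let $x_t=0$ and let $y_t$ be a fresh uniform sign. The restriction of $\pi$ to $\{J\le r\}$ depends only on $\sigma_{1:r-1}$. Hence, in round $t\le m$, everything that the learner has received is independent of $\sigma_t$, even if it is shown its draws $\theta$ in full. So $y_t$ is uniform and independent of $\hat p_t$ in every round, and $\E[-\log\hat p_t(y_t)]\ge\log2$. The comparator loses $\log(4/3)$ in each of the first $m$ rounds and $\log2$ afterwards. It follows that
\[
\E\,\Reg_T(\rho)\ge m\log\tfrac32\ge\tfrac1{15}\min\{T,e^\eps C\}.
\]
This is an average over label sequences, so the bound holds for at least one fixed sequence.
\end{proof}

\begin{remark}\label{rem:prior}
Suppose that the learner may also take $N_0\ge1$ exact draws from the prior. Replace $\pi$ by $(1-\gamma)\,\pi(\cdot\,|J=1)+\gamma\pi$, where $\gamma=1/(10N_0)$. The added component lies in every set $F$, so the routine remains $\eps$-accurate. The divergence of the same comparator $\rho$ from the prior grows by at most $\log(10N_0)$. With probability at least $0.9$, independently of $\sigma$, all the draws come from the added component, which does not depend on $\sigma$. The expected regret is then still at least $m\,(0.9\log2-\log\frac43)\ge m/3$.
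\end{remark}

\section{Proof of Proposition~\ref{prop:naive}}
\begin{proof}
Let $k:=\lceil4/\eps\rceil\in[4,5/\eps]$ and $\eta:=1/(2k)\le1/8$. Draw $\sigma\in\{\pm1\}^T$ uniformly, and let $(x_t,y_t)=(t,\sigma_t)$. A parameter is a pair $\theta=(j,b)$ with $j\in\{0,\dots,T\}$ and $b\in\{\pm1\}^T$, and $p_\theta(y|t)=(1+\eta\,y\,b_t)/2$. Define the windows
\[
I_0:=\emptyset,\qquad I_j:=\{j-\lceil j/k\rceil+1,\dots,j\}\quad(j\ge1).
\]
The prior gives relative weight $kT/2$ to the index $0$ and relative weight one to every other index. Given $j$, we set $b_s=\sigma_s$ for $s\in I_j$, and let the remaining coordinates be independent uniform signs.

{\it The routine.} If $D$ has a type in the sense of Definition~\ref{def:onestep}, let $r$ be its smallest type and use~\eqref{eq:conditioned} with $F=\{j<r\}$. On all other data sets, return the exact posterior and the exact log evidence. For a data set of type $r$ and weight $\beta$, we can write
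\[
L_D(\theta)=\varphi(b_r)\prod_{s<r}(1+\eta\,\sigma_sb_s)^\beta
\]
for some positive function $\varphi$. Put
\[
a:=\frac{(1+\eta)^\beta+(1-\eta)^\beta}2,\qquad\zeta:=\frac{(1+\eta)^\beta}a\ge1,\qquad\bar\varphi:=\frac{\varphi(1)+\varphi(-1)}2,
\]
and let $n_j:=|I_j\cap\{1,\dots,r-1\}|$. The prior mean of $L_D$ given $j$ equals $\bar\varphi\,a^{r-1}\zeta^{n_j}$ if $j<r$. It is at most $2\bar\varphi\,a^{r-1}\zeta^{n_j}$ if $j\ge r$.

Let $l:=\lfloor(r-1)/k\rfloor=\lceil r/k\rceil-1$. For each $1\le i\le l$, the $k$ indices $j$ with $\lceil j/k\rceil=i$ satisfy $j<r$ and $n_j=i$. Including the index $0$, the prior-weighted sum of $\zeta^{n_j}$ over $j<r$, in relative weights, is thus at least
\[
\frac{kT}2+k\sum_{i=1}^l\zeta^i .
\]
For $j=r+d$ with $d\ge0$, the bound $\lceil j/k\rceil\le l+1+\lceil d/2\rceil$ gives
\[
n_j=\big(\lceil j/k\rceil-d-1\big)_+\le\big(l-\lfloor d/2\rfloor\big)_+ .
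\]
Hence $\sum_{j\ge r}\zeta^{n_j}\le T+2\sum_{i=1}^l\zeta^i$, which is $2/k$ times the preceding lower bound. The ratio in~\eqref{eq:condgap} is therefore at most $4/k\le\eps$, and the routine is $\eps$-accurate.

{\it The learner.} In round $t$, a one-step learner submits data sets of type at most $t$. The smallest type $r$ of such a data set is determined by the data set and $\sigma_{1:t-1}$. The restriction of $\pi$ to $\{j<r\}$ depends only on $\sigma_{1:r-1}$. Thus $\hat p_t$ is independent of $\sigma_t$, and $\E[-\log\hat p_t(y_t)]\ge\log2$.

{\it The comparator.} Let $\rho:=\pi(\cdot\,|\,j=T)$. Then $\KL(\rho\|\pi)=\log(T+kT/2)\le\log(5T/\eps)$. Since $\eta\le1/8$, we have $\log(1+\eta)\ge15\eta/16$ and $\log(1-\eta^2)\ge-64\eta^2/63$. Using $|I_T|\ge T/k$,
\[
\E\,\Reg_T(\rho)\ge\frac Tk\log(1+\eta)+\frac T2\log(1-\eta^2)\ge\frac T{k^2}\Big(\frac{15}{32}-\frac8{63}\Big)\ge\frac T{3k^2}\ge\frac{\eps^2T}{75}.
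\]
As before, the bound holds for at least one fixed $\sigma$.
\end{proof}

\section{Proof of Corollary~\ref{cor:class}}
\begin{proof}
The working model satisfies Assumption~\ref{ass:floor} with $\lambda=1/4$. So the right-hand side of~\eqref{eq:expected} is at most $\Gamma:=17e^\eps(C+1)$. If $\Gamma>T/4$, every learner satisfies $\Reg_T^{01}(\rho)\le T\le2\sqrt{\Gamma T}$. Otherwise take $\eta=\sqrt{\Gamma/T}\le1/2$ and run RCVB. Its forecast is a mixture of model predictions and the uniform distribution, so $\hat p_t(y)=(1+\eta\,y\,\hat h_t)/2$ for some $\hat h_t\in[-1,1]$. The inequalities $a-a^2\le\log(1+a)\le a$, valid for $|a|\le1/2$, give
\[
2\eta\,\Reg^{01}_T(\rho)\le\Reg_T(\rho)+\eta^2T .
\]
By~\eqref{eq:expected}, the expected supremum of $\Reg_T^{01}(\rho)$ is at most $\sqrt{\Gamma T}$. The upper bound follows in both cases, since $2\sqrt{17}<9$.

For the lower bound we use the blocking argument of~\cite{BPS}. Take $m$, the prior, the routine and the comparator from Appendix~\ref{app:lower}, with $h_\theta(j)=b_j$ for $j\ge1$ and $h_\theta(0)=1$. The proof of accuracy used only that $L_D$ is positive and depends on $b_{1:r}$, so it applies for every $\eta$. Present each of the inputs $1,\dots,m$ for $n_0:=\lfloor T/m\rfloor$ consecutive rounds, and use input $0$ in the remaining rounds. Let all labels be independent uniform signs, and let $\sigma_j$ be the majority label of block $j$, with ties resolved as $+1$.

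During block $j$, the answers of the routine depend on $\sigma$ only through $\sigma_{1:j-1}$. So the learner errs with probability $1/2$ in every round. By Khintchine's inequality, a sum of $n_0$ uniform signs has expected absolute value at least $\sqrt{n_0/2}$. The comparator therefore makes at most $n_0/2-\sqrt{n_0/8}$ mistakes per block in expectation, and errs with probability $1/2$ in each remaining round. Since $n_0\ge T/(2m)$,
\[
\E\,\Reg_T^{01}(\rho)\ge m\sqrt{n_0/8}\ge\tfrac14\sqrt{mT}\ge\tfrac1{10}\min\{T,\sqrt{e^\eps CT}\},
\]
and the bound holds for at least one fixed label sequence.
\end{proof}

\section{Proof of Corollary~\ref{cor:bandit}}
\begin{proof}
Here $K=2$ and $\lambda=0$, so $\Lambda=1+\log(2T+2)$. Put $\Gamma:=7\Lambda e^\eps(C+1)$. The claim is trivial if $e^\eps\ge T$, so assume that $e^\eps<T$.

In round $t$, compute the RCVB forecast for each of the $A$ inputs $(\chi_t,a)$, and let $\hat\mu_t(a)$ be the probability that it gives to the label $1$. After playing $a_t$, draw a binary label $y_t$ that equals $1$ with probability equal to the observed reward. Enter $x_t=(\chi_t,a_t)$, its forecast and $y_t$ into the history. Choose $N$ by~\eqref{eq:N} with $\delta=1/(AT)$. The Monte Carlo error at the chosen input is at most the sum of the errors at all $A$ inputs, so the proof of Lemma~\ref{lem:mc} gives $\E[\xi/\Psi]\le1/(4T)$. The other lemmas hold for every run. Hence~\eqref{eq:expected} applies, and $\E\,\Reg_T(\delta_{\theta_0})\le\Gamma$.

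Write $\mu_t(a):=\mu_{\theta_0}(\chi_t,a)$. The conditional mean of the $t$-th term of $\Reg_T(\delta_{\theta_0})$ is the KL divergence between Bernoulli distributions with means $\mu_t(a_t)$ and $\hat\mu_t(a_t)$. By Pinsker's inequality,
\begin{align}\label{eq:sq}
\E\sum_{t=1}^T\big(\hat\mu_t(a_t)-\mu_t(a_t)\big)^2\le\Gamma/2 .
\end{align}

We choose actions by inverse gap weighting~\cite{AbeLong,FosterRakhlin}, and recall its analysis for completeness. Drop the index $t$. Let $\hat a$ maximize $\hat\mu$, let $a^*$ maximize $\mu$, and put $g(a):=\hat\mu(\hat a)-\hat\mu(a)$. Play each $a\ne\hat a$ with probability $\phi(a):=1/(A+\gamma g(a))$, and play $\hat a$ with the remaining probability $\phi(\hat a)\ge1/A$. Let $\mathsf e:=\sum_a\phi(a)(\hat\mu(a)-\mu(a))^2$. The expected regret of the round is
\[
\sum_a\phi(a)g(a)+\sum_a\phi(a)\big(\hat\mu(a)-\mu(a)\big)+\big(\mu(a^*)-\hat\mu(a^*)\big)-g(a^*).
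\]
The first term is at most $(A-1)/\gamma$. By the inequality of arithmetic and geometric means, the second is at most $\gamma\mathsf e/2+1/(2\gamma)$, and the third is at most
\[
\frac{\gamma\mathsf e}2+\frac1{2\gamma\phi(a^*)}\le\frac{\gamma\mathsf e}2+\frac A{2\gamma}+\frac{g(a^*)}2 .
\]
The total is at most $2A/\gamma+\gamma\mathsf e$. Summing over rounds and using~\eqref{eq:sq}, the expected regret is at most $2AT/\gamma+\gamma\Gamma/2$. For $\gamma=2\sqrt{AT/\Gamma}$ this equals $2\sqrt{AT\Gamma}$, and the result follows since $2\sqrt7<6$.
\end{proof}

\end{document}
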